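# Spurious Correlation Identifies Causal Factors: Instruction Tuning without Dataset Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. describe instruction tuning by a meta structural causal model (meta-SCM), in which each task reads some latent factors and dataset properties correlate these factors spuriously. Their identifiability argument conditions on the dataset variable, although their training method never uses it. We determine when the factors are identifiable with this variable hidden. The learner sees one pooled distribution, with one label per example and no proxy for the dataset. It may use any smooth embedding as its mixing function, any task graph and any finite number of hidden datasets.

For generic scalar factors, we give a necessary and sufficient condition that covers every task graph and every pattern of confounding. When confounding links all factors, the columns of the task–factor matrix must be distinct, and none may be contained in all the others. Under a variety assumption we then remove genericity, for all smooth scalar factors and for Gaussian factors of any dimension. The exceptions are exactly the families whose densities become polynomial in some local coordinate. In particular, two unlabeled Gaussian datasets and $\lceil\log_2(n+1)\rceil$ tasks can identify $n$ scalar factors.

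## 1 Introduction

Instruction tuning trains one model on a mixture of tasks, in the hope that it will solve new ones. Chen et al. [1] argue that this requires separating the latent factors that cause a label from those merely correlated with it. In their meta-SCM, a variable $D$ of dataset properties influences the factors $L_1,\dots,L_n$, and each task reads a subset of them. Their Uniform Identifiability Condition (UIC) requires that no two factors be read by exactly the same tasks.

Their proof compares the distributions $p(\cdot\mid D=d)$ for different $d$. It therefore assumes that the source of the spurious correlation is observed. Sampling biases are rarely annotated, and none of the losses in their Structural Instruction Tuning (SIT) method involves $d$. This leaves the motivating question open: *can the factors be recovered when the confounder is hidden?*

Suppose that one task reads $(L_1,L_3)$ and another reads $(L_2,L_3)$. Their overlap isolates $L_3$. However, replacing $L_1$ by $L_1+L_3$ fits both tasks equally well. An independence constraint cannot select the right answer, because the true factors are dependent.

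We show that this dependence itself selects the right answer. Finitely many datasets produce a latent density of finite tensor rank. Mixing $L_3$ into $L_1$ makes the rank infinite, apart from exceptions that we classify.

Our contributions are as follows. (i) We give an exact criterion for the identifiability of each generic scalar factor under arbitrary finite hidden confounding, and a sufficient rank condition for vector factors. (ii) We classify the scalar and Gaussian families that can be deformed while keeping finite rank. This yields an exact criterion with no genericity assumption. (iii) We derive the optimal number of tasks and recover the hidden datasets themselves.

## 2 Related Work

**Causal Representation Learning.** Multi-view methods identify the factors shared by several views [2, 3]. Their guarantees for private factors assume independence from the shared ones [3, 4], which confounding violates. A recent survey lists the recovery of private factors under conditional independence alone as missing [5]. In our model, conditional *dependence* is what makes recovery possible. Other approaches rely on sparse linear heads [6], on Jacobian sparsity [7], or on distinct supports once the factors are known up to a linear map [8].

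**Identifiability Analysis.** The Darmois construction shows that unrestricted nonlinear mixing is not identifiable [9]. Observing an environment variable removes this obstacle [10, 11]. Hidden environments have been handled through temporal structure [12] and, for Gaussian mixtures, through piecewise affine mixing [13]. We use neither. The works closest to ours are [1], [3] and [13].

**Mixtures and Functional Equations.** Mixtures of product distributions are identifiable from three suitable groups of coordinates [14, 15]. Those coordinates are given, whereas ours must be found against competing mixtures of any size. This leads to a nonlinear version of Levi-Civita's equation $F(x+y)=\sum_j a_j(x)b_j(y)$ [16]. Our Wronskian estimate is inspired by algebraicity criteria for leaves of foliations [17, 18]. Our generic argument counts jets in the manner of Hilbert's argument on superpositions.

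## 3 Problem Formulation and Theory

### 3.1 Meta-SCM with Hidden Datasets

Smooth means $C^\infty$. The model has the following parts.

- The factor $L_i\in\mathbb R^{k_i}$ has finitely many **states** $p_{i,1},\dots,p_{i,K_i}$, which are positive smooth probability densities.
- The hidden variable $D=(D_1,\dots,D_n)$ selects one state per factor. Its law $\pi$ is arbitrary, and each state occurs with positive probability. A **dataset** is a point in the support of $\pi$.
- Task $t\in[m]$ reads the factors in $S_t\subseteq[n]$. The binary matrix $A$ has $a_{ti}=1$ when $i\in S_t$. We identify its $i$th column with the set $C_i=\{t:i\in S_t\}$.

The data are generated by

$$
L\sim p(l)=\sum_d\pi(d)\prod_{i=1}^n p_{i,d_i}(l_i),\qquad X=f(L)+\varepsilon,\qquad Y_t\sim\kappa_t(\cdot\mid L_{S_t}). \tag{1}
$$

The noise $\varepsilon$ is independent of $(D,L,Y_t)$, and labels lie in Polish spaces. Any finite pool of datasets with independent factors and positive smooth densities has this form. Two datasets may differ in one factor or in all of them.

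**Assumption 1 (Injective).** The map $f$ is a smooth embedding with closed image. Each map $l_{S_t}\mapsto\kappa_t(\cdot\mid l_{S_t})$ is injective and weakly continuous.

**Assumption 2 (Denoising).** The law of $\varepsilon$ is known, and its characteristic function is nonzero almost everywhere. The case $\varepsilon=0$ is allowed.

These assumptions cover the bijective labels with additive noise of [1]. All tasks share the input map $f$, and we never need two labels for the same input.

### 3.2 Uniform Identifiability without Dataset Labels

Two models satisfying these assumptions are **equivalent** if they give the same law of $(X,Y_t)$ for each $t$. Their graphs, dimensions, numbers of factors and numbers of datasets may differ. For equivalent models $\mathcal M$ and $\tilde{\mathcal M}$, the map $h=f^{-1}\circ\tilde f$ is a diffeomorphism from the learned factors $x$ to the true factors $l$ (Lemma 1).

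**Definition 1 (Identifiability).** The factor $L_i$ is identifiable if, for every equivalent model, $h_i(x)=\phi(x_J)$ for some set $J$ of learned factors and some diffeomorphism $\phi$. The model is identifiable if all its factors are.

Since the states are nonparametric, the ambiguity $\phi$ is unavoidable. **All further hypotheses concern only the true model.**

For a matrix with distinct columns, divide the factors other than $i$ into

$$
U_i=\{j:C_j\supsetneq C_i\},\qquad B_i=\{j:C_j\not\supseteq C_i\}.
$$

Call $i$ **nested** if $U_i\ne\emptyset$. These are the factors that intersections of tasks cannot isolate. Write $l=(a,b,c)$ for the coordinates in $\{i\}$, $B_i$ and $U_i$, and put

$$
V_i(c)=\operatorname{span}\{p(\cdot,b,c):b\},\qquad r_i=\max_c\dim V_i(c).
$$

The rank $r_i$ measures spurious correlation. It equals $1$ exactly when $L_i$ is independent of $L_{B_i}$ given $L_{U_i}$.

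The sets $W$ for which $D_W$ is independent of $D_{W^c}$ are closed under intersection. The smallest one containing $i$ is the **cluster** of $i$. A set $\mathcal N$ of nested factors is **removable** if

$$
p(l)=p(l_{\mathcal N^c})\prod_{j\in\mathcal N}p(l_j\mid l_{U_j}). \tag{2}
$$

To define genericity, regard the states of a factor as normalized positive integrable smooth functions. Tuples of such functions form an open set in the Whitney $C^\infty$ topology. **Generic** means that each factor's tuple lies in a suitable residual, and hence dense, subset.

**Theorem 1.** *If two columns of $A$ coincide, the model is not identifiable. If the columns are distinct, the following hold for generic states and every $\pi$.*

*(a) The model is identifiable if $r_i>k_i$ for every nested factor $i$.*

*(b) If all factors are scalar, $L_i$ is identifiable if and only if $i$ lies in no removable set.*

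*(c) If all factors are scalar, the model is identifiable if and only if the cluster of every nested factor $i$ meets $B_i$.*

With one cluster and $n\ge2$, part (c) becomes a condition on the graph alone. Let $G=A^\top(1-A)$, so that $G_{ij}=|C_i\setminus C_j|$. The condition is

$$
G+G^\top\text{ has no zero off the diagonal},\qquad G\text{ has no zero row}. \tag{3}
$$

The first half is the UIC. **Hiding the datasets adds only the second half: no column is contained in all the others.**

**Proof sketch.** (1) The labels force $h_i$ to depend only on $x_i$ and $x_{U_i}$. (2) As $x_{U_i}$ varies, $h_i$ pulls the spaces $V_i(c)$ back into one finite-dimensional space. (3) The $k_i$ components of $h_i$ cannot do this for $k_i+1$ generic functions, unless $h_i$ ignores $x_{U_i}$. (4) The scalar factors that escape this argument satisfy (2), and the Darmois construction applies to them. See Appendix A.2.

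### 3.3 The Exact Exceptions

A generic theorem does not decide any particular model, such as a Gaussian one. We now find the exceptions explicitly.

**Definition 2.** Let $p_1,\dots,p_K$ be positive smooth probability densities on $\mathbb R^k$.

- The family is **rigid** if every smooth family of diffeomorphisms $h(\cdot,y)$, $y\in\mathbb R$, for which the functions
$$
\Phi_d(\cdot,y)=|\det\partial_xh(\cdot,y)|\;p_d(h(\cdot,y)),\qquad d\in[K],\ y\in\mathbb R, \tag{4}
$$
span a finite-dimensional space, is constant in $y$.
- It is **locally polynomial** if some nonempty open set has smooth coordinates $(z',\zeta)\in\mathbb R^{k-1}\times\mathbb R$ in which each density is a polynomial in $\zeta$, with coefficients smooth in $z'$.
- It is **of Gaussian type** if $p_d=e^{P_d}$ for polynomials $P_d$ that tend to $-\infty$ at infinity. This includes all nondegenerate Gaussian families.

**Theorem 2.** *A family that is scalar or of Gaussian type is rigid if and only if it is not locally polynomial. A family of Gaussian type is rigid if and only if the gradients $\nabla(P_d-P_K)$ span $\mathbb R^k$ at some point.*

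Thus any two distinct Gaussians on the line form a rigid family. Exponential families can nevertheless fail. Let $F$ be the logistic distribution function and let $\gamma>0$. The laws with distribution functions $F$ and $F^\gamma$ form a rigid pair exactly when $\gamma$ is irrational. Indeed, the curve $(u,u^\gamma)$ has a polynomial parametrization for rational $\gamma$, and is transcendental otherwise.

**Proof sketch.** (1) For $k=1$, comparing Wronskians in $x$ and $y$ shows that either $h$ is a translation in suitable coordinates, or the distribution functions trace an algebraic curve. (2) Translations are incompatible with finite mass. (3) Logarithmic differentials force the algebraic curve to be polynomial. (4) For Gaussian type, a residue argument reduces the problem to translations of the log-likelihood ratios. See Appendices A.3 and A.4.

**Assumption 3 (Variety).** For each nested $i$ with $B_i\neq\emptyset$, the space $V_i(c)$ contains every state of $L_i$, for a dense set of $c$.

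This holds, for instance, if $D_1=\dots=D_n$ and the states of each factor are linearly independent. Two datasets that differ in every factor are enough.

**Theorem 3.** *Let $n\ge2$ and let the columns of $A$ be distinct. Suppose that Assumption 3 holds and that each nested factor is scalar or of Gaussian type. The model is identifiable if and only if no column is contained in all the others and no nested factor has locally polynomial states.*

**Proof sketch.** Theorem 2 replaces the generic step of Theorem 1. Each of the two obstructions yields an explicit equivalent model. See Appendix A.5.

## 4 Consequences for the Method

**Number of Tasks.** The tasks can be few, and the number of datasets need not grow with $n$.

**Corollary 1.** *Consider $n\ge2$ scalar factors. Suppose that they are generic with one cluster, or that they come from two Gaussian datasets that differ in every factor. Some graph with $m$ tasks makes the model identifiable if and only if $m\ge\lceil\log_2(n+1)\rceil$.*

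**Recovering the Datasets.** Once the factors are known, the confounder can be recovered too.

**Corollary 2.** *Suppose that the model is identifiable, $n\ge3$, $D_1=\dots=D_n$ takes $K\ge2$ values, and each factor has linearly independent states. Every equivalent model has at least $K$ datasets. Those with exactly $K$ give the true joint law of $(D,X)$, up to renaming the datasets.*

**Causal Factor Selection.** In an identifiable model, every set $L_S$ corresponds exactly to a mask on the learned factors, even if no training task reads $S$. An unseen task therefore has a mask that retains its causes and nothing else. This is the property that SIT needs.

**Causal Factor Constraint.** SIT places no prior on its latent factors, and without one a nested factor can always be sheared. Our results call for a mixture-of-products prior, whose size may be overestimated. They also call for one addition to the UIC loss:

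$$
\sum_i\prod_{j,t}\bigl(1-a_{ti}(1-a_{tj})\bigr).
$$

For binary $A$, this term counts the columns contained in all the others.

## 5 Conclusions

Dataset labels are largely unnecessary for identifying the meta-SCM. For generic scalar factors with distinct columns, the Darmois construction is the only obstruction. Under variety, the remaining scalar and Gaussian exceptions are exactly the locally polynomial families.

These are population results, and we give no sample bounds or experiments. As in [1], the law of a label must determine its parents. For vector factors with arbitrary confounding, our condition is only sufficient. The learner's number of datasets must also be finite, since a sheared Gaussian is a continuous mixture of isotropic Gaussians.

# Appendix

**Overview.**

- A.1 describes equivalent models and constructs the obstructions.
- A.2 proves Theorem 1.
- A.3 develops the algebraic lemmas.
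- A.4 proves Theorem 2.
- A.5 proves Theorem 3 and the corollaries.

## A Lemmas and Proofs

**Notations.** The pullback of a density $q$ by a diffeomorphism $g$ is $g^*q=|\det Dg|\,q\circ g$.

The elements of a finite-dimensional function space are determined by their values at finitely many points. Such a space is therefore closed under pointwise limits. Likewise, a smooth function whose slices $\Phi(\cdot,y)$ span such a space is a finite sum $\sum_ja_j(x)b_j(y)$ with smooth terms.

### A.1 Data Generating Process

When two models have the same index set, call $W\subseteq[n]$ **preserved** if $h_W$ depends only on $x_W$ and $(h^{-1})_W$ depends only on $l_W$. Then $h_W$ is a diffeomorphism. Unions of preserved sets are preserved. Call $W$ an **upper set** if $i\in W$ implies $U_i\subseteq W$. Each $S_t$ is an upper set.

The first lemma is a version of the intersection principle of [3].

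**Lemma 1.** *For equivalent models, $h=f^{-1}\circ\tilde f$ is a diffeomorphism and $\tilde p=h^*p$. Suppose that $A$ has distinct columns, and merge the learned factors that have equal columns. After relabeling, the two models have the same graph and dimensions, and every upper set is preserved.*

*Conversely, let a diffeomorphism $h$ preserve each $S_t$, and let $h^*p$ be a finite sum of products of positive smooth functions of the individual factors. Then $h$ arises from an equivalent model.*

*Proof.* For a Borel set $E$ of labels, divide the Fourier transform of $\Pr(X\in\cdot,\,Y_t\in E)$ by that of $\varepsilon$. This recovers the law of $(f(L),Y_t)$. The support of $f(L)$ is the image of $f$, so the two images agree. Hence $h$ is a diffeomorphism and $\tilde p=h^*p$.

The identity $\kappa_t(\cdot\mid h(x)_{S_t})=\tilde\kappa_t(\cdot\mid x_{\tilde S_t})$ holds almost everywhere, and then everywhere by continuity. By injectivity, $l_{S_t}$ and $x_{\tilde S_t}$ determine each other.

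A function on a product space that depends only on each of two sets of coordinates depends only on their intersection. So for every $C\subseteq[m]$, the true factors with $C_i\supseteq C$ and the learned factors with $\tilde C_j\supseteq C$ are related by a diffeomorphism. Their total dimensions agree. Downward induction on $C$ gives

$$
\sum_{i:\,C_i=C}k_i=\sum_{j:\,\tilde C_j=C}\tilde k_j.
$$

This matches the graphs and dimensions. Taking $C=C_i$ shows that $\{i\}\cup U_i$ is preserved, and every upper set is a union of such sets.

For the converse, normalize the functions in the products, and take $\tilde f=f\circ h$ and $\tilde\kappa_t=\kappa_t\circ h_{S_t}$. ∎

**Lemma 2.** *In the setting of Lemma 1, let $Z$ be preserved, with $U_i\subseteq Z$ and $i\notin Z$. Write $(a,b,c)$ for the coordinates in $\{i\}$, $Z\setminus U_i$ and $U_i$. Let $V^Z(c)$ be the span over $b$ of the marginal densities $p_{Z\cup\{i\}}(\cdot,b,c)$. Then for every $c$, the map $h_i(\cdot,c)$ is a diffeomorphism and*

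$$
h_i(\cdot,c)^*\,V^Z(h_{U_i}(c))\subseteq\tilde V,
$$

*where $\tilde V$ is the span of the learned states of factor $i$.*

*Proof.* The first claim holds because $U_i$ and $U_i\cup\{i\}$ are preserved. The set $Z\cup\{i\}$ is also preserved, and a change of variables gives

$$
\tilde p_{Z\cup\{i\}}(a,b,c)=p_{Z\cup\{i\}}\bigl(h_i(a,c),h_Z(b,c)\bigr)\,|\det\partial_ah_i(a,c)|\,|\det Dh_Z(b,c)|.
$$

As a function of $a$, the left side lies in $\tilde V$, and the last factor is a nonzero constant. For fixed $c$, the point $h_Z(b,c)$ runs through all points $(b',h_{U_i}(c))$. ∎

**Lemma 3.** *A nested factor $i$ is not identifiable if its states are locally polynomial, or if $B_i=\emptyset$. In both cases there is an equivalent model on the same graph in which $h_i$ depends on $x_{U_i}$.*

*Proof.* Choose $u\in U_i$, and let $\beta$ be the hyperbolic tangent of a coordinate of $x_u$. If $q(x_i)>0$ and $\psi(x_i)$ is small and compactly supported, then

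$$
q+\beta^s\psi=\tfrac{1+\beta^s}{2}(q+\psi)+\tfrac{1-\beta^s}{2}(q-\psi) \tag{5}
$$

is a sum of positive products. In both constructions, $h$ changes only factor $i$.

Suppose first that the states are locally polynomial. Take a bump function $\chi$ supported in a coordinate box, and let $h_i$ send $\zeta$ to $\zeta+\epsilon\beta\chi(z',\zeta)$. For small $\epsilon$ this is a diffeomorphism. A state $q$ pulls back to

$$
q+\sum_{s=1}^N(\epsilon\beta)^s\psi_s=\frac1N\sum_{s=1}^N\bigl(q+\beta^sN\epsilon^s\psi_s\bigr),
$$

where the $\psi_s$ are compactly supported and independent of $\epsilon$. Apply (5) and Lemma 1.

Now suppose that $B_i=\emptyset$, and write the coordinates as $(a_1,a',c)$ with $a=(a_1,a')$. Let $q(a)w(c)$ be one term of the mixture $p$, and let $\chi(a)\ge0$ be a bump function. Let $h$ replace $a_1$ by the solution $H$ of

$$
\int_{a_1}^{H}p(s,a',c)\,ds=\epsilon\beta\,w(c)\chi(a).
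$$

Since $p\ge qw$, a solution exists for all $(a,c)$ once $\epsilon>0$ is small. It is smooth by the implicit function theorem, and it equals $a_1$ off the support of $\chi$. Differentiation gives

$$
p(H,a',c)\,\partial_{a_1}H=(p-qw)+w\,(q+\epsilon\beta\,\partial_{a_1}\chi).
$$

By (5), the right side is a finite sum of positive products. So $h$ is a diffeomorphism and Lemma 1 applies. Where $\chi>0$, the difference $H-a_1$ has the sign of $\beta$, so $h_i$ depends on $x_u$.

In both cases $h_i$ depends on $x_i$ and on $x_u$. These have total dimension greater than $k_i$, so Definition 1 fails. ∎

### A.2 Proof of Theorem 1

**Lemma 4.** *Generic states $p_1,\dots,p_K$ on $\mathbb R^k$ have the following properties.*

*(G1) No nonzero polynomial in $p_1,\dots,p_K$ vanishes on a nonempty open set.*

*(G2) Let $g_1,\dots,g_s$ be diffeomorphisms that take distinct values at some point. Let $E_1,\dots,E_s$ be $(k+1)$-dimensional subspaces of the span of the states. Then $\dim\sum_jg_j^*E_j\ge s$.*

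*Proof.* Neither property is affected by normalization. Fix a degree and a rational ball. Linear independence on that ball of the monomials up to that degree is an open condition. It is dense, because the values of the states at finitely many points can be perturbed freely. A countable intersection gives (G1).

For (G2), we may assume $K\ge k+1$. Fix $s$, and let $J_N=\binom{N+k}{k}$ be the dimension of the space of scalar $N$-jets. Suppose that (G2) fails at a point $a$. The $N$-jets of the states at the distinct points $g_j(a)$ are then a rational function of the following data:

- $s$ invertible $K\times K$ matrices, whose first $k+1$ rows give bases of the $E_j$;
- the $N$-jets of the other $K-k-1$ combinations at each point;
- the $(N+1)$-jets of the $g_j$ at $a$;
- the $N$-jets at $a$ of $s-1$ functions spanning $\sum_jg_j^*E_j$, and the coefficients of the pulled-back bases in these functions.

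The jets therefore lie in a fixed semialgebraic subset of $\mathbb R^{sKJ_N}$, of codimension at least

$$
s(k+1)J_N-skJ_{N+1}-(s-1)J_N-O(1)=J_N-sk(J_{N+1}-J_N)-O(1).
$$

This exceeds $sk$ for large $N$, since $J_{N+1}-J_N=O(N^{k-1})$.

By multijet transversality [19, Theorem II.4.13], the jets of a generic map at $s$ distinct points avoid any given submanifold of codimension greater than $sk$. Apply this to the finitely many strata of the semialgebraic set, and intersect over $s$. ∎

We now prove the theorem. If two columns coincide, merging the two factors gives an equivalent model that violates Definition 1, as observed in [1]. From now on the columns are distinct, and the states satisfy (G1) and (G2). Fix an equivalent model.

**Step 1. One factor.** We claim that, in Lemma 2,

$$
\max_c\dim V^Z(c)>k_i\quad\Longrightarrow\quad\{i\}\text{ is preserved}. \tag{6}
$$

The states of each factor are linearly independent by (G1). Hence $\dim V^Z(c)$ is the rank of the matrix

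$$
\Pi(w)_{\alpha\beta}=\sum_u\Pr(D_i=\alpha,\,D_{Z\setminus U_i}=\beta,\,D_{U_i}=u)\prod_{j\in U_i}w_{j,u_j} \tag{7}
$$

at $w_{j,e}=p_{j,e}(c_j)$. By (G1), the values of $w$ on any open box are Zariski dense. So the rank of $\Pi$ as a polynomial matrix is attained on a dense open set of $c$.

Suppose that $\partial_ch_i\ne0$ at some point $(a,c_0)$. We may take $h_{U_i}(c_0)$ in that dense open set. For any $s$, choose $c_1,\dots,c_s$ near $c_0$ with the points $h_i(a,c_j)$ distinct. Lemma 2 and (G2) give $\dim\tilde V\ge s$, which is impossible for large $s$. Thus $h_i$ is a diffeomorphism of $x_i$ alone, proving (6).

**Step 2. Part (a).** Suppose that some singleton $\{i\}$ is not preserved, and choose such an $i$ with $C_i$ minimal. It is nested, by Lemma 1. The set $\{j:C_j\not\subseteq C_i\}$ is an upper set, and each $\{j\}$ with $C_j\subsetneq C_i$ is preserved. So $Z=[n]\setminus\{i\}$ is preserved. Since $V^Z=V_i$, this contradicts (6).

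**Step 3. Part (b), sufficiency.** Let $\mathcal N$ consist of those $j$ for which $\{j\}$ is not preserved. It suffices to show that $\mathcal N$ is removable.

Each $j\in\mathcal N$ is nested, and $Z_j=\mathcal N^c\cup\{u:C_u\not\subseteq C_j\}$ is preserved. By (6), $\dim V^{Z_j}(c)=1$ for all $c$. Equivalently, $L_j$ is independent of $L_{Z_j\setminus U_j}$ given $L_{U_j}$.

List the factors of $\mathcal N^c$ first, and then those of $\mathcal N$ by decreasing $|C_j|$. The predecessors of $j\in\mathcal N$ include $U_j$ and lie in $Z_j$. The chain rule now gives (2).

**Step 4. Part (b), necessity.** This step uses the Darmois construction [9] and needs no genericity. Let $i$ lie in a removable set $\mathcal N$. For $j\in\mathcal N$, define $x_j$ by applying to $l_j$ its conditional distribution function given $l_{U_j}$, and then the standard normal quantile function. Leave the other coordinates unchanged.

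This is a smooth triangular diffeomorphism that preserves every upper set. By (2), the new coordinates in $\mathcal N$ are independent standard normals, independent of the rest. Lemma 1 gives an equivalent model $\mathcal M'$ in which factor $i$ has one state.

A single scalar density is locally polynomial, with its distribution function as coordinate. Lemma 3 therefore gives a further equivalent model $\mathcal M''$ in which $x_i'$ is not a function of $x_i''$ alone. If $L_i$ were identifiable, both coordinates would be diffeomorphic functions of $l_i$, a contradiction.

**Step 5. Part (c).** If $r_i=1$ for a nested $i$, then $\{i\}$ is removable. By (a) and (b), it remains to show that $r_i=1$ exactly when the cluster of $i$ misses $B_i$.

If the cluster misses $B_i$, the density factorizes between the cluster and its complement, so $r_i=1$.

Conversely, let $r_i=1$. The polynomial matrix (7), with $Z=[n]\setminus\{i\}$, has rank one. By unique factorization it equals $\xi\eta^\top$ for polynomial vectors $\xi,\eta$. Its nonzero entries are homogeneous of degree one in each group of variables $w_j$. Hence each group occurs linearly in one of the two vectors and is absent from the other.

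Let $U'$ index the groups that occur in $\xi$. Comparing coefficients shows that $D_{\{i\}\cup U'}$ is independent of the remaining coordinates. So the cluster of $i$ misses $B_i$. ∎

### A.3 Lemmas

We study (4) through Taylor series. Let $x=(x_1,\dots,x_k)$ and let $y$ be one variable. Let $\mathbb K_x$, $\mathbb K_y$ and $\Omega$ be the fraction fields of $\mathbb C[[x]]$, $\mathbb C[[y]]$ and $\mathbb C[[x,y]]$.

Comparing coefficients of $y$ shows that $\mathbb K_x$ and $\mathbb K_y$ are linearly disjoint over $\mathbb C$. The finite sums of products thus form a subring

$$
R=\mathbb K_x\otimes_{\mathbb C}\mathbb K_y\subset\Omega.
$$

Let $M$ be its fraction field. Both $R$ and $M$ are closed under all partial derivatives.

By generic smoothness, every finite subset of $\mathbb K_y$ lies in a finitely generated smooth $\mathbb C$-subalgebra $\mathcal B$. The domain $R_{\mathcal B}=\mathbb K_x\otimes\mathcal B$ is smooth over $\mathbb K_x$, so it is normal and Noetherian. The directed union of these rings is $R$, which is therefore integrally closed. Call a height-one prime $\mathfrak p$ of $R_{\mathcal B}$ **mixed** if $\mathfrak p\cap\mathcal B=0$.

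**Lemma 5.**

*(i) An element of $\operatorname{Frac}R_{\mathcal B}$ lies in $R$ if and only if it has no pole at a mixed prime.*

*(ii) Fix a mixed prime $\mathfrak p$ and $b_1,\dots,b_q\in\mathcal B$. There is a constant $C$ such that $\operatorname{ord}_{\mathfrak p}g\le CN$ whenever $g\neq0$ is a polynomial of degree at most $N$ in the $b_j$, with coefficients in $\mathbb K_x$.*

*(iii) If $\tau$ is a uniformizer at a mixed prime, some $\partial_{x_j}\tau$ is a unit there.*

*(iv) Every valuation $\nu$ of $\mathbb K_y$ that is trivial on $\mathbb C$ has an extension to $M$ with $\nu(\partial_{x_j}g)\ge\nu(g)$. An element of $R$ on which all these extensions are nonnegative lies in $\mathbb K_x$. In particular, $\partial_{x_j}g/g\in\mathbb K_x$ for every unit $g$ of $R$.*

*Proof.* (i) The localization $R_0=\mathbb K_x\otimes\operatorname{Frac}\mathcal B$ is normal and Noetherian, and its height-one primes are the mixed primes. So having no mixed pole means lying in $R_0$. Since $R$ is free over $R_0$ with a basis containing $1$, we have $R\cap\operatorname{Frac}R_0=R_0$.

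(ii) Embed $\operatorname{Spec}R_{\mathcal B}$ as an open subset of a normal projective variety over $\mathbb K_x$. The polar divisor of $g$ is at most $N$ times the sum of the polar divisors of the $b_j$. The zero divisor has the same degree as the polar divisor, and this degree bounds $\operatorname{ord}_{\mathfrak p}g$.

(iii) Otherwise every $\partial_{x_j}$ maps $\mathfrak p$ into itself. Choose a nonzero element $\sum_sa_s\otimes b_s\in\mathfrak p$ with the fewest terms, and scale it so that $a_1=1$. Its $x$-derivatives have fewer terms, so they vanish. The $b_s$ are linearly independent, so all the $a_s$ are constant. The element then lies in $\mathfrak p\cap\mathcal B$, a contradiction.

(iv) Fix a $\mathbb C$-basis $(e_\alpha)$ of $\mathbb K_x$, and put $\nu(\sum e_\alpha g_\alpha)=\min\nu(g_\alpha)$ for $g_\alpha\in\mathbb K_y$. Since $\mathbb C$ is algebraically closed, the tensor product of $\mathbb K_x$ with the residue field of $\nu$ is a domain. So this function is multiplicative and extends to a valuation of $M$.

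The derivative inequality is immediate on $R$, and it passes to quotients through logarithmic derivatives. An element of $\mathbb K_y$ that lies in every valuation ring containing $\mathbb C$ is integral over $\mathbb C$, and hence constant. Applying this to each $g_\alpha$ proves the remaining claims. ∎

The last claim of (iv) is a form of Rosenlicht's theorem on units of a product. The next lemma is the main step.

**Lemma 6.** *Let $k=1$. Let $h\in\mathbb C[[x,y]]$ vanish at the origin, with $h_xh_y\neq0$ there, and put $\sigma=h_y/h_x$. Let $F_1,\dots,F_K\in\mathbb C[[l]]$ be nonconstant, with $F_d\circ h\in R$. If $\partial_y(\sigma_x/\sigma)\ne0$, then the normalization of $\mathcal A=\mathbb C[F_1,\dots,F_K]$ is a polynomial ring $\mathbb C[\zeta]$.*

*Proof.* **Step 1. The curve is algebraic.** We have $\sigma=\partial_y(F_1\circ h)/\partial_x(F_1\circ h)\in M$. By Lemma 5(iv), $\sigma$ is not a unit of $R$. Exchanging $x$ and $y$ inverts $\sigma$ and preserves the hypotheses, so we may assume $\sigma\notin R$.

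Write the $F_d\circ h$ as $\mathbb K_x$-linear combinations of $b_1,\dots,b_q\in\mathbb K_y$. Choose $\mathcal B$ containing the $b_j$, with $\sigma\in\operatorname{Frac}R_{\mathcal B}$. By Lemma 5(i), $\sigma$ has a pole at a mixed prime $\mathfrak p$.

Let $G_1,\dots,G_\rho\in\mathbb C[[l]]$ be a basis of the span of the monomials of degree at most $N$ in the $F_d$. Their Wronskian $W$ is nonzero. By the chain rule, the Wronskians of the $G_s\circ h$ in $x$ and in $y$ are

$$
W^{(x)}=h_x^{\binom\rho2}\,(W\circ h),\qquad W^{(y)}=h_y^{\binom\rho2}\,(W\circ h)=\sigma^{\binom\rho2}W^{(x)}.
$$

Since $W^{(y)}\in R$, it has no pole at $\mathfrak p$. Hence $\operatorname{ord}_{\mathfrak p}W^{(x)}\ge\binom\rho2$.

Differentiation in $x$ does not raise the degree in the $b_j$, so $W^{(x)}$ has degree at most $\rho N$ in them. Lemma 5(ii) gives $\binom\rho2\le C\rho N$, that is,

$$
\rho\le2CN+1.
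$$

Two algebraically independent $F_d$ would give $\rho\ge\binom{N+2}2$ for every $N$. So $\mathcal A$ has transcendence degree one.

**Step 2. The curve is polynomial.** The normalization $\bar{\mathcal A}$ is the ring of regular functions on $\Gamma\setminus\Sigma$. Here $\Gamma$ is a smooth projective curve of genus $g$, and $\Sigma$ is finite and nonempty. Composition with $h$ embeds $\mathbb C(\Gamma)$ in $M$. It sends $\bar{\mathcal A}$ into $R$, because $R$ is integrally closed.

By Riemann–Roch, the differentials that are regular off $\Sigma$ and have at most simple poles form a space of dimension $g+|\Sigma|-1$. Suppose that it contains some $\omega\ne0$. Write $\omega=\sum_s u_s\,dv_s$ with $u_s,v_s\in\bar{\mathcal A}$. Its contractions

$$
\omega_x=\sum_s u_s\,\partial_xv_s,\qquad\omega_y=\sum_s u_s\,\partial_yv_s
$$

are nonzero elements of $R$, and $\omega_y=\sigma\omega_x$.

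Take a valuation $\nu$ from Lemma 5(iv). On $\mathbb C(\Gamma)$ it is either trivial or centered at a point. In both cases we can write $\omega=\varphi\,d\tau/\tau$ with $\nu(\varphi)\ge0$, because the poles of $\omega$ are simple. Thus

$$
\nu(\omega_x)=\nu(\varphi\,\partial_x\tau/\tau)\ge0.
$$

This holds for every $\nu$, so $\omega_x\in\mathbb K_x$. By symmetry, $\omega_y\in\mathbb K_y$. Then $\sigma=\omega_y/\omega_x$ is a unit of $R$, a contradiction.

Hence $g=0$ and $|\Sigma|=1$, so $\Gamma\setminus\Sigma$ is the affine line. ∎

**Intuition.** A pole of $h_y/h_x$ forces a Wronskian to vanish to an order quadratic in its size. Its degree is too small to allow this, unless the $F_d$ satisfy many polynomial relations.

### A.4 Proof of Theorem 2

We use the following fact twice.

**(T)** Distinct translates of a nonzero finite positive measure on $\mathbb R^k$ are linearly independent.

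Indeed, the Fourier transform of the measure is nonzero near the origin, and distinct characters are linearly independent there.

**Necessity.** A locally polynomial family is not rigid, by the first construction of Lemma 3 with $\beta=\tanh y$.

Suppose that the gradients of the ratios $p_d/p_K$ span $\mathbb R^k$ nowhere. On an open set of constant rank, choose coordinates $(z',\zeta)$ in which the ratios depend only on $z'$. Replace $\zeta$ by a primitive in $\zeta$ of the density $p_K$ in these coordinates. All densities then become independent of the last coordinate, so the family is locally polynomial.

This always happens when $K\le k$. By Lemma 3, the inequality in Theorem 1(a) therefore cannot be weakened to $r_i\ge k_i$.

**Sufficiency for scalar families.** Suppose that the family is not locally polynomial and that (4) spans a finite-dimensional space. We may assume $h_x>0$. Let $F_d$ be the distribution functions. Integrating (4) shows that each $F_d\circ h$ is a finite sum of products of smooth functions of $x$ and of $y$. Put $\sigma=h_y/h_x$.

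*Step 1. Good points.* Call $l_0$ good if every polynomial in the $F_d$ with zero Taylor series at $l_0$ vanishes near $l_0$. We show that good points are dense.

Let $v(l)$ list the monomials in the $F_d$ up to a fixed degree, and let $E(l)$ be the span of $v(l),v'(l),v''(l),\dots$. Its dimension is bounded and lower semicontinuous, so it is locally constant on a dense open set. On that set, $E(l)$ has local smooth frames whose derivatives lie in $E(l)$. So $E(l)$ is itself locally constant there.

A polynomial of that degree has zero Taylor series at $l_0$ exactly when its coefficient vector annihilates $E(l_0)$. Baire's theorem, applied over all degrees, proves the claim.

*Step 2. A differential identity.* We claim that

$$
\sigma\sigma_{xy}=\sigma_x\sigma_y\quad\text{everywhere}. \tag{8}
$$

Otherwise there is an open set on which (8) fails and $\sigma\neq0$. Its image under $h$ is open, so it contains a good point $l_0$. Apply Lemma 6 to the Taylor series at a preimage of $l_0$ in that set. Formally, each $F_d$ is then a polynomial in some $\zeta$, and $\zeta$ is rational in the $F_d$.

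Complex conjugation sends $\zeta$ to another generator of $\mathbb C[\zeta]$. So the real and imaginary parts of $\zeta$ are affine in $\zeta$, and one of them is a generator. We may therefore write

$$
F_d=T_d(\zeta),\qquad\zeta=N_1(F)/N_2(F),
$$

with real polynomials $T_d,N_1,N_2$, where $N_2(F)$ has nonzero Taylor series.

Since $l_0$ is good, these identities hold near $l_0$ after clearing denominators. On a nearby interval where $N_2(F)\ne0$, the function $\zeta$ is smooth and $F_d=T_d(\zeta)$. It is a coordinate because $F_d'>0$. The densities in this coordinate are polynomials, a contradiction. This proves (8).

*Step 3. Excluding translations.* Suppose that $\sigma(x_0,y_0)\ne0$. Put

$$
\xi=\sigma(\cdot,y_0),\qquad\eta=\sigma(x_0,\cdot)/\sigma(x_0,y_0).
$$

Let $I$ be the maximal open interval around $x_0$ on which $\xi\ne0$. Let $J$ be a compact interval around $y_0$ on which $\eta\ne0$.

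By (8), $(\log|\sigma|)_{xy}=0$ wherever $\sigma\neq0$. So $\sigma=\xi\eta$ on $[x_0,x]\times J$ whenever $\sigma$ has no zero in this rectangle. The set of such $x\in I$ is open by compactness, and it is closed in $I$ by this formula. Hence $\sigma=\xi\eta$ on $\bar I\times J$.

At a finite endpoint of $I$ we have $\xi=0$, and so $h_y=0$. Since each $h(\cdot,y)$ is an increasing diffeomorphism of $\mathbb R$, the interval $h(I,y)$ is the same for all $y\in J$.

Use the coordinates $s=\int dx/\xi$ and $\beta=\int\eta\,dy$, and let $I'$ be the range of $s$. Then $h_\beta=h_s$, so $h=H(s+\beta)$ with $H$ strictly monotone. As $H(I'+\beta)$ is independent of $\beta$, we must have $I'=\mathbb R$.

Now $(F_1\circ H)'$ is integrable and has one sign. Infinitely many of its translates lie in a finite-dimensional space, contradicting (T). Thus $\sigma=0$, and the family is rigid.

**Sufficiency for Gaussian type.** Put $Q_d=P_d-P_K$, and suppose that their gradients span $\mathbb R^k$ somewhere. After reordering, $Q=(Q_1,\dots,Q_k)$ has Jacobian determinant $\Delta\not\equiv0$.

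Let $\delta_1,\dots,\delta_k$ be the vector fields on $\mathbb R^k$ dual to $dQ_1,\dots,dQ_k$. They commute, are rational in the coordinate $z$, and are smooth where $\Delta\ne0$.

Let (4) span a finite-dimensional space, and put $\ell=Q\circ h$. Take Taylor series at any point with $\Delta(h)\ne0$. The ratios

$$
\lambda_j=\Phi_j/\Phi_K=e^{\ell_j},\qquad j\le k,
$$

lie in $M$. Hence so do all first derivatives of $\ell$. We will show that every $\lambda_j$ is a unit of $R$.

*Step 1. A subfield.* Composition with $h$ embeds $\mathbb C(z)$ in $\Omega$. Put

$$
\mathbb F=\{\psi\in\mathbb C(z):\psi\circ h\in M\},\qquad E=\{c\in\mathbb C^k:c\cdot Q\in\mathbb F\}.
$$

We use the Kolchin–Ostrowski theorem [20]. Let $M\subset\Omega$ be partial differential fields of characteristic zero with the same constants. If some elements of $\Omega$ have all their first derivatives in $M$ and are algebraically dependent over $M$, then a nontrivial constant linear combination of them lies in $M$.

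It follows that $M(\ell)$ has transcendence degree $k-\dim E$ over $M$. So $\mathbb F$ has transcendence degree at most $\dim E$ over $\mathbb C$. It is therefore algebraic over $\mathbb C(c\cdot Q:c\in E)$.

*Step 2. A vector field.* Suppose that some $\lambda_j$ is not a unit. Choose $\mathcal B$ so that $\operatorname{Frac}R_{\mathcal B}$ contains all the $\lambda_j$ and all $c\cdot\ell$ with $c\in E$. By Lemma 5(i), there is a mixed prime $\mathfrak p$ at which $\theta=(\operatorname{ord}_{\mathfrak p}\lambda_j)_j\in\mathbb Z^k$ is nonzero.

Take $\tau$ and a derivative $\partial$ as in Lemma 5(iii). For $c\in E$,

$$
\partial(c\cdot\ell)=(c\cdot\theta)\,\frac{\partial\tau}{\tau}+(\text{a term regular at }\mathfrak p).
$$

The $\partial$-derivative of an element of $\operatorname{Frac}R_{\mathcal B}$ is either regular at $\mathfrak p$ or has a pole of order at least two. So $c\cdot\theta=0$. By Step 1, the real vector field $v=\sum_j\theta_j\delta_j$ annihilates $\mathbb F$.

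*Step 3. A contradiction.* Let $\varphi=P_K-\log|\Delta|$. Then

$$
e^{\varphi\circ h}=\Phi_K/|\det\partial_x\ell|\in M,\qquad\partial_{x_i}(\varphi\circ h)=\sum_j\bigl((\delta_j\varphi)\circ h\bigr)\,\partial_{x_i}\ell_j.
$$

The matrix $\partial_x\ell$ is invertible over $M$, so the rational functions $\delta_j\varphi$ lie in $\mathbb F$. Hence $\delta_j(v\varphi)=v(\delta_j\varphi)=0$, and $v\varphi$ is a constant $c_0$. Choose a linear combination $s$ of the $Q_j$ with $vs=1$. Then

$$
v(P_K-c_0s)=v\Delta/\Delta.
$$

The field $\mathbb C(z)$ is a function field in one variable over $\mathbb F_0=\mathbb C(c\cdot Q:c\cdot\theta=0)$, and $v$ is a nonzero derivation over $\mathbb F_0$. The last identity therefore says that the relative differential $d\Delta/\Delta$ is exact.

An exact differential has no simple poles. So $\Delta$ has no zeros or poles in this function field, and it is algebraic over $\mathbb F_0$. Consequently,

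$$
v\Delta=0,\qquad vP_K=c_0,\qquad vP_j=c_0+\theta_j\quad(j\le k).
$$

Follow a real trajectory of $v$ from a point where $\Delta\ne0$. Along it, $\Delta$ is constant and $P_K$ is affine in time. Since $P_K\to-\infty$ at infinity, the trajectory stays in a compact subset of $\{\Delta\ne0\}$ during any bounded time. It thus exists for all positive and negative times.

Every $P_d$ is bounded above, so all the slopes $c_0$ and $c_0+\theta_j$ vanish. This contradicts $\theta\ne0$.

*Step 4. Conclusion.* All the $\lambda_j$ are units, so Lemma 5(iv) gives $\partial_y\partial_x\ell=0$ at the chosen point. Such points are dense. Hence $Q(h(x,y))=\alpha(x)+\beta(y)$ everywhere.

The image under $\alpha$ of the measure $\Phi_K(x,y)\,dx$ is the law of $Q$ under $p_K$, translated by $-\beta(y)$. These measures span a finite-dimensional space. By (T), the continuous function $\beta$ takes finitely many values, so it is constant.

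Thus $DQ(h)\,h_y=0$. This gives $h_y=0$ on a dense set, and hence everywhere. Together with the necessity part, this proves both equivalences. ∎

### A.5 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* If $C_i$ is contained in all the other columns, then $i$ is nested and $B_i=\emptyset$. So both conditions are necessary, by Lemma 3.

For sufficiency, fix an equivalent model and suppose that some $\{i\}$ is not preserved. Choose $i$ as in Step 2 of Appendix A.2. Then $i$ is nested and $[n]\setminus\{i\}$ is preserved.

By Lemma 2 and Assumption 3, the map $h_i(\cdot,c)$ pulls every state of $L_i$ back into $\tilde V$ for a dense set of $c$. Taking pointwise limits extends this to all $c$. The states are rigid by Theorem 2, so $h_i$ is constant along every line in $c$. Thus $\{i\}$ is preserved, a contradiction. ∎

*Proof of Corollary 1.* In both cases, Theorems 1–3 show that identifiability is equivalent to (3). This requires distinct nonempty columns, so $n\le2^m-1$. Conversely, if $2\le n\le2^m-1$, take the columns $\{1\}$, $\{2\}$ and any $n-2$ other distinct nonempty sets. ∎

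*Proof of Corollary 2.* By identifiability, any equivalent model gives a second decomposition of $p$ into product densities in the true coordinates. Divide the factors into three nonempty groups. In each group, the $K$ true densities are linearly independent.

By Kruskal's theorem [14], such a three-way tensor has rank $K$, and its decomposition into $K$ terms is unique up to order and scaling. We apply it in the finite-dimensional spaces spanned by the two decompositions. Normalizing the densities fixes the scaling, and so determines both the weights and the dataset distributions. ∎
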